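# Same Cycles, Exponentially Different Speeds: Separating Log-Linear and Metropolis Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-Linear Learning (LLL) and Metropolis Learning (ML) have the same stationary distribution in every potential game. Jaleel and Shamma proposed to compare their speeds through zero-cost paths and cycle decompositions. We construct games in which all of these statistics coincide, yet either chosen rule is exponentially faster than the other. The games have $n$ players, two actions each, pairwise interactions of bounded degree, and a unique Nash equilibrium. At every noise level below $c/n$, one rule reaches the equilibrium and mixes in $O(n^2)$ steps from every initial condition, while the other needs $2^{\Omega(n)}$ steps. Thus, for Ising models, polynomial mixing of heat-bath dynamics neither implies nor follows from polynomial mixing of Metropolis dynamics. Over all two-action potential games, the largest ratio of the convergence times lies between $\Omega(2^n/n^2)$ and $O(2^n)$, in each direction. With bounded payoffs, we separate $O(n\log n)$ from $\Omega(n^2)$.

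## I. Introduction

Noisy learning rules select among the equilibria of a game [2], [3]. In potential games, LLL selects the potential maximizers [2], [4], although it may take a long time to do so [5]. ML selects the same profiles and asks less of the players, who evaluate one alternative action at a time. A designer who chooses between the two needs to know how much the choice can affect the convergence time.

Jaleel and Shamma [1] developed a framework for this comparison. Their first order analysis bounds the expected hitting time of the Nash equilibria in terms of the lengths of zero-cost paths. Their higher order analysis compares the exit and mixing heights of cycles. We ask how far such a comparison can be sharpened. If one rule converges quickly from every initial condition, how slow can the other be?

There are reasons to expect a small gap. With two actions per player, the probability of each move differs between the rules by a factor of at most two. The spectral gaps are also within a factor of two [6], [7], so neither rule has a bottleneck that the other lacks. We show that the convergence times can nevertheless differ by nearly the number of action profiles.

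The closest earlier results concern the sensitivity of mixing times. Ding and Peres [9] showed that a bounded change of edge weights can change the order of the mixing time of a random walk. Hermon and Peres [10] obtained the optimal factor $\Theta(\log N)$ for bounded-degree graphs on $N$ vertices, and Hermon and Kozma [11] treated Cayley graphs. We borrow from [9], [10] the idea of shortcuts that one chain finds and the other misses, which builds on [12]. In those examples the state graph and the perturbation are chosen freely. Here the update rules dictate both, and only the payoffs can be chosen. Our stationary distributions are far from uniform, which permits a factor $N^{1-o(1)}$.

Bounded-degree instances in which every improvement path from some profile is exponentially long were constructed in [13], [14]. We use the counter of Michel and Scott [14] as a component. On its own, it slows down both rules. Exponential separations between best response dynamics and its equilibrium-refinement variants appear in [15]. To our knowledge, no superpolynomial separation was known between the mixing times of LLL and ML.

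Our games contain a clock and a timer whose relative speed depends on the rule. Repeated races between them identify the rule in use. One outcome sets off an alarm that drives all players to the equilibrium. The other leaves them waiting for the clock to run out.

*Contributions*

- We separate $O(n^2)$ from $2^{\Omega(n)}$, in either direction, in two-action pairwise games of bounded degree. The separation holds for both the mixing time and the hitting time of the equilibrium.
- We determine the worst-case ratio over all two-action potential games up to a factor $O(n^2)$.
- With bounded payoffs and noise of order $1/\log n$, we separate $O(n\log n)$ from $\Omega(n^2)$. This ratio of mixing times is optimal up to a factor $O(\log^2 n)$.
- We obtain the exponential separation under the no-ties assumption of [1] by giving some players a strictly dominated third action.

## II. Background

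### A. Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are also absolute. We write $[u]^+=\max\{u,0\}$.

### B. Markov Chains

Let $P$ be an irreducible finite chain that is reversible with respect to $\pi$ and has nonnegative eigenvalues. Let $\tau_B$ be the hitting time of a set $B$, and let
$$t_{\rm mix}=\min\{t:\ \|P^t(a,\cdot)-\pi\|_{\rm TV}\le 1/4\ \text{ for all } a\}.$$
The Dirichlet form is $\mathcal E(f)=\frac12\sum_{a,b}\pi(a)P(a,b)(f(a)-f(b))^2$. The spectral gap $\gamma$ is the minimum of $\mathcal E(f)/\mathrm{Var}_\pi f$ over nonconstant $f$. We use the standard bounds [8, Ch. 12]
$$\|P^t(a,\cdot)-\pi\|_{\rm TV}\le \frac{e^{-\gamma t}}{2\sqrt{\pi(a)}},\qquad t_{\rm mix}\ge(\gamma^{-1}-1)\ln 2. \tag{1}$$

For $y\notin B$, let $\mathcal G(y,B)$ be the expected number of visits to $y$ before $\tau_B$, starting from $y$. The Dirichlet principle [16, Ch. 7] gives
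$$\mathcal G(y,B)=\frac{\pi(y)}{\min\{\mathcal E(f): f(y)=1,\ f|_B=0\}}. \tag{2}$$
By the strong Markov property,
$$\max_{y\notin B}\mathcal G(y,B)\le\max_a\mathbb E_a\tau_B\le\sum_{y\notin B}\mathcal G(y,B). \tag{3}$$

### C. Game Theory

There are $n$ players with finite action sets $A_i$. Let $\mathcal A=\prod_iA_i$, $N=|\mathcal A|\ge2$ and $m=\max_i|A_i|$. In a potential game, a unilateral move changes the mover's utility and the potential $\phi:\mathcal A\to\mathbb R$ by the same amount. Put $\Delta=\max\phi-\min\phi$. A move is *free* if it does not decrease $\phi$, and a *tie* if it leaves $\phi$ unchanged. With $M$ the set of pure Nash equilibria, define
$$t_{\rm hit}=\max_{a\in\mathcal A}\mathbb E_a\tau_M .$$
Throughout, equilibrium means pure Nash equilibrium.

A game is *pairwise* if $\phi$ is a sum of terms that involve at most two players each, and a player's utility is the sum of the terms that involve it. The *degree* is the largest number of other players with whom one player shares a term. The *weight* is the largest absolute value of a term. In two-action games we call the actions $0$ and $1$ *off* and *on*.

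## III. Stochastic Learning Dynamics

Fix a noise level $T>0$. At each step, a uniformly chosen player $i$ revises its action.

### A. Log-Linear Learning (LLL)

The player chooses $\alpha\in A_i$ with probability proportional to $e^{\phi(\alpha,a_{-i})/T}$. This is the heat-bath Glauber dynamics.

### B. Metropolis Learning (ML)

The player draws $\alpha\in A_i$ uniformly and adopts it with probability $e^{-[\phi(a)-\phi(\alpha,a_{-i})]^+/T}$.

We write $P_T^l$ for the transition matrix of rule $l$. Both chains are reversible with respect to $\pi\propto e^{\phi/T}$. For a two-action pairwise game, $\pi$ is an Ising model with external fields and couplings of either sign.

### C. The Noise-Free Process

Let $P_0^l=\lim_{T\to0}P_T^l$. If $\phi$ is integer valued and $m\le3$, the definitions give
$$\|P_T^l(a,\cdot)-P_0^l(a,\cdot)\|_{\rm TV}\le2e^{-1/T}\quad\text{for all }a. \tag{4}$$

The *noise-free process* takes steps of $P_0^l$ at the times of a Poisson process, whose rate is $n$ for LLL and $2n$ for ML. In a two-action game it has an equivalent description. Each player is activated at rate one. It then switches with probability $1$ if it gains, $0$ if it loses, and $\rho$ if the move is a tie, where
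$$\rho^{\rm LLL}=\tfrac12,\qquad\rho^{\rm ML}=1 .$$

## IV. Motivation: A Race Between a Clock and a Timer

Along a path on which the potential strictly increases, the noise-free process advances at rate one under both rules. Such a path serves as a clock. Now consider a path with positions $p\in\{0,\dots,2L\}$ and potential $\lfloor p/2\rfloor$. Its rates are
$$2j\to2j+1:\ \rho,\qquad 2j+1\to2j:\ \rho,\qquad 2j+1\to2j+2:\ 1 .$$
We call this walk, started at $0$ and absorbed at $2L$, the *timer*.

**Lemma 4.1.** *Let $J$ be the number of points of an independent rate-one Poisson process that occur before the timer is absorbed. Put $\mu^{\rm LLL}=4$ and $\mu^{\rm ML}=3$. There is $c_0>0$ such that, under either rule,*
$$\mathbb P(|J-\mu L|\ge L/4)\le2e^{-c_0L}.$$

*Proof.* The timer never falls below an even position that it has reached. Hence $J$ is a sum of $L$ independent, identically distributed counts, one for each passage from $2j$ to $2j+2$. Each count has an exponential tail, and its mean is the mean passage time. The mean times $h_0,h_1$ to reach $2j+2$ from $2j$ and $2j+1$ satisfy
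$$h_0=\frac1\rho+h_1,\qquad h_1=\frac{1+\rho h_0}{1+\rho}.$$
Thus $h_0=2+1/\rho=\mu$, and the Chernoff bound applies. ∎

Call a race *typical* if $|J-\mu L|<L/4$. Fix an integer $\theta$ with
$$13L/4\le\theta\le15L/4. \tag{5}$$
In a typical race under ML, the timer is absorbed before Poisson point number $\theta$. Under LLL, it is absorbed after point number $\theta+1$. Under both rules it is absorbed before point number $5L$. Inspecting the timer between points $\theta$ and $\theta+1$ therefore reveals the rule, except with exponentially small probability.

## V. Race Games

From now on, $({\rm F},{\rm S})$ is either $({\rm LLL},{\rm ML})$ or $({\rm ML},{\rm LLL})$. We will make F fast and S slow.

### A. Races and Alarms

**Definition 5.1.** Let $D,G,L,\theta$ be positive integers satisfying $G\ge L$ and (5). A *race game* is a two-action game with an integer potential $\psi$ on $\{0,1\}^V$, together with:

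- a set of *legal* profiles, some of which are *flagged*;
- a *reading* $r\in\{0,\dots,D\}$ and a *position* $p\in\{0,\dots,2L\}$ for each legal profile;
- a set of *starts* contained in $\{1,\dots,D\}$.

The following conditions must hold for the noise-free process of each rule.

**(R1)** Free moves from legal profiles lead to legal profiles. If $r<D$, exactly one free move changes $r$. This move, the *tick*, is strictly improving and raises $r$ by one. If $r=D$, no free move changes $r$.

**(R2)** Distinct starts differ by at least $5L$, and any $G$ consecutive readings include a start. A tick that brings $r$ to a start is called a *restart*.

**(R3)** From any legal profile until the next restart, $p$ can be coupled to stay at or above a timer independent of the tick times, and $p$ does not leave $2L$ once there. If $p=2L$ just before a restart, then from that restart until the next, $p$ is itself such a timer and the profile is flagged exactly when $p=2L$.

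**(R4)** Some legal profile $x^0$ has $r=0$ and $p=2L$.

A *checkpoint* is a reading that exceeds a start by $\theta$. The *alarm set* $\mathcal B$ consists of:

- all illegal profiles;
- all legal profiles with $r=D$;
- the flagged profiles at checkpoints if ${\rm F}={\rm ML}$, or the unflagged ones if ${\rm F}={\rm LLL}$.

**Proposition 5.1.** *There is a constant $C_1$ such that the following holds for the noise-free process of a race game with $D\ge C_1$ and $L\ge C_1\ln D$.*

1. *Under F, from every profile, with probability at least $1/3$ the process spends at least one unit of time in $\mathcal B$ by time $14G$.*
2. *Under S, from $x^0$, with probability at least $0.9$ the process avoids $\mathcal B$ up to time $D/2$.*

*Proof.* By (R1), once the profile is legal, the ticks form a rate-one Poisson process until $r=D$.

For the first claim, either the process is illegal, and hence in $\mathcal B$, throughout $[0,1]$, or it is legal at time $1$. Consider the latter case, with reading $r$, and put $Q=2G+4L\le6G$. By Chebyshev's inequality, $Q$ ticks take at most $2Q$ time units except with probability $1/Q$. If $D-r\le Q$, this proves the claim, because the process stays in $\mathcal B$ once its reading is $D$.

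Otherwise, the next $Q$ ticks include two consecutive restarts and reach the checkpoint that follows the second. By (R3) and Lemma 4.1, we have $p=2L$ just before the second restart, except with probability $2e^{-c_0L}$. The next race is then typical, with the same exception. In that event, the whole stay at the checkpoint is spent in $\mathcal B$. This stay lasts at least one time unit with probability $e^{-1}$. The required probability is therefore at least
$$e^{-1}-4e^{-c_0L}-1/Q,$$
which exceeds $1/3$ when $C_1$ is large.

For the second claim, $p=2L$ just before the first restart. A typical race restores this condition before the next restart. There are at most $D$ races, so all are typical except with probability $2De^{-c_0L}$. Typical races under S raise no alarm, so $\mathcal B$ is then avoided until $r=D$. Reaching $r=D$ takes more than $D/2$ time units except with probability $4/D$. The two errors sum to at most $0.1$ when $C_1$ is large. ∎

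### B. From an Alarm to the Equilibrium

We add $n'\ge2$ *fuse players* with actions $z_j\in\{0,1\}$, so that $n=|V|+n'$. Joining each $j\ge2$ to $\lfloor j/2\rfloor$ arranges them in a tree of degree at most three and diameter at most $2\log_2n$. Choose functions $g_j$ on $\{0,1\}^V$, with odd integer values, such that:

**(F1)** $\max_jg_j(x)>0$ if and only if $x\in\mathcal B$;

**(F2)** $\psi+\sum_jg_j$ is strictly increasing in every coordinate.

For an integer $\Lambda>\max_{j,x}|g_j(x)|$, define
$$\phi(x,z)=\psi(x)+\sum_{j}z_jg_j(x)+\Lambda\sum_{j\ge2}z_jz_{\lfloor j/2\rfloor}. \tag{6}$$

**Proposition 5.2.** *Assume the hypotheses of Proposition 5.1 and $G\ge\ln n$. The all-on profile $a^*$ is the only equilibrium of (6). Whenever $1/T\ge C\ln(nGD)$,*
$$t^{\rm F}_{\rm hit},\ t^{\rm F}_{\rm mix}\le CnG,\qquad t^{\rm S}_{\rm hit},\ t^{\rm S}_{\rm mix}\ge cnD .$$

*Proof.* A fuse player with a tree neighbor on strictly prefers to be on. With no neighbor on, its preference is given by the sign of $g_j(x)$.

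*Equilibrium.* If $z=0$, either a tick or a fuse move is strictly improving, according as $x\notin\mathcal B$ or $x\in\mathcal B$. If some but not all fuse players are on, one that is off has a neighbor on. If all are on, (F2) shows that any player of $V$ that is off gains by switching. So only $a^*$ can be an equilibrium. It is therefore the unique potential maximizer, and it is absorbing for $P_0^l$.

*The fast rule without noise.* While $z=0$, the profile $x$ evolves as in the race game. Whenever $x\in\mathcal B$, some fuse player turns on at rate at least one. By Proposition 5.1, from any profile, $z$ is nonzero at some time up to $14G$ with probability at least $(1-e^{-1})/3$.

Suppose $z_j=1$, and fix a tree neighbor $j'$. With probability $e^{-1}(1-e^{-1})$, player $j'$ is activated during the next time unit and $j$ is not. Then both are on, and neither ever turns off. Repeating these attempts produces such a pair in expected time $O(G)$.

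From then on, each fuse player is permanently on after a time dominated by a sum of at most $2\log_2n$ independent unit exponentials. Such a sum $Y$ has $\mathbb Ee^{Y/2}\le n^2$. So all fuse players are on after a further time $t$, except with probability $n^3e^{-t/2}$. After that, each player of $V$ is permanently on from its next activation. These two stages take expected time $O(\ln n)$.

Thus $P_0^{\rm F}$ reaches $a^*$ in $O(nG)$ expected steps from every profile. By Markov's inequality, there is $t_1=O(nG)$ with $(P_0^{\rm F})^{t_1}(a,a^*)\ge0.95$ for all $a$.

*The slow rule without noise.* From $(x^0,0)$, no fuse player moves before $x$ enters $\mathcal B$. Hence $a^*$ is avoided up to time $D/2$ with probability at least $0.9$. Let $t_2=\lfloor nD/20\rfloor$. By Markov's inequality, step number $t_2$ occurs after time $D/2$ with probability at most $0.1$. So $P_0^{\rm S}$ hits $a^*$ within $t_2$ steps with probability at most $0.2$.

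*Positive noise.* By (4) and the assumption on $T$, we can couple $P_T^l$ and $P_0^l$ to agree for $\max\{t_1,t_2\}$ steps with probability at least $0.95$. Hence $(P_T^{\rm F})^{t_1}(a,a^*)\ge0.9$ for all $a$. Averaging over $a\sim\pi$ gives $\pi(a^*)\ge0.9$. It follows that $t_{\rm mix}^{\rm F}\le t_1$ and $t_{\rm hit}^{\rm F}\le t_1/0.9$.

The chain $P_T^{\rm S}$ has the same stationary distribution. From $(x^0,0)$, it hits $a^*$ within $t_2$ steps with probability at most $1/4$. Therefore $t_{\rm mix}^{\rm S}>t_2$ and $t_{\rm hit}^{\rm S}\ge3t_2/4$. ∎

The fuse preserves pairwise structure when alarms can be recognized locally. A *pattern* prescribes the actions of a set of players.

**Lemma 5.3.** *Let $\psi$ be pairwise, with bounded degree and weight $w\ge1$. Suppose $\mathcal B$ is the set of profiles matching at least one of $b$ patterns. Suppose each pattern involves a bounded number of players, and each player occurs in a bounded number of patterns. For every $n\ge2|V|+b$, the game (6) can be chosen pairwise, with bounded degree and weight $O(w)$.*

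*Proof.* For each pattern, use a fuse player with $g=1-2d(x)$, where $d(x)$ counts the disagreements of $x$ with the pattern. For each $v\in V$, use one with $g=-1-2K(1-x_v)$. Give the remaining fuse players $g=-1$. Then (F1) holds, and (F2) holds for a sufficiently large integer $K=O(w)$. We may take $\Lambda=O(w)$. Every $g$ is affine in boundedly many coordinates, so (6) is pairwise with bounded degree. ∎

## VI. Race Games for ML and LLL

### A. A Comb with Bounded Payoffs

**Proposition 6.1.** *For all large $n$, there is an $n$-player game satisfying the hypotheses of Proposition 5.2 with $G=\Theta(\ln n)$ and $D=\Theta(n)$. It is pairwise, with bounded degree and bounded weight.*

*Proof.* Put $L=\lceil C_1\ln n\rceil$, $R=\lfloor n/(23L)\rfloor$, $D=5LR$, $G=5L$ and $\theta=\lfloor7L/2\rfloor$. The starts are $5Lq+1$ for $0\le q<R$.

Form a tree rooted at $u_1$, with a spine $u_1,\dots,u_D$. For each start $s$, attach to $u_s$ a path $y_{s,1},\dots,y_{s,2L}$, called a tooth. Let $w_v=0$ if $v=y_{s,j}$ with $j$ odd, and let $w_v=1$ otherwise. With $v^-$ denoting the parent of $v$, set
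$$\psi(x)=\sum_vw_vx_v-2\sum_{v\ne u_1}x_v(1-x_{v^-}).$$

A profile is legal if no player is on while its parent is off. The reading is the number of spine players that are on. The position is the number of players on in the tooth at the largest start $s\le r$, with $p=2L$ when $r=0$. Flagged means $p=2L$.

From a legal profile, any move that breaks legality decreases $\psi$. A move of $v$ that preserves legality changes $\psi$ by $w_v$ if $v$ turns on, and by $-w_v$ if it turns off. So the spine advances at rate one and never retreats. Once $u_s$ turns on, its tooth performs an independent timer walk. Coupling two such walks to move together after they meet shows that a walk from any position dominates one from $0$. This gives (R1)–(R4), with $x^0$ the all-off profile.

Illegality is detected by one pattern per edge, and $r=D$ by $x_{u_D}=1$. The checkpoint alarm after $s$ is a pattern on $u_{s+\theta}$, $u_{s+\theta+1}$ and $y_{s,2L}$. There are $7LR$ players and $7LR+R$ patterns, so Lemma 5.3 applies. ∎

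### B. An Exponential Counter of Bounded Degree

We next use the counter of Michel and Scott [14], with a change of signs and a modified lowest level. Three further facts about it are needed: it has no ties along its run, the profiles on the run can be recognized locally, and a suitable player switches at controlled intervals. We therefore verify the construction in full.

In this subsection, actions are written as $\pm1$, with $-1$ meaning off. The *field* at a player is the coefficient of its action in the potential. A player with nonzero field strictly prefers the sign of that field.

For $0\le i\le k$, level $i$ has eight players with actions $v^i=(v^i_1,\dots,v^i_8)$. Its *command* is
$$\sigma_k=1,\qquad \sigma_i=v^{i+1}_2-v^{i+1}_4+v^{i+1}_6\quad(i<k).$$
Let $\kappa^0=(7,6,5,4,3,2,1)$ and $\kappa^i=(7,5,5,3,3,1,1)$ for $i\ge1$. The counter has the pairwise potential
$$\chi=\sum_{i=0}^k8^{i+1}\Big(8\sigma_iv^i_1+\sum_{q=1}^7\kappa^i_qv^i_qv^i_{q+1}\Big)+\sum_{i=1}^kv^{i-1}_8\big(v^i_3-v^i_5+v^i_7\big).$$

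For a sign $\sigma$ and $0\le j\le8$, let $\sigma^{[j]}$ consist of $j$ copies of $\sigma$ followed by $8-j$ copies of $-\sigma$. If $v^i=\sigma^{[j]}$ and $i\ge1$, then
$$\sigma_{i-1}=\begin{cases}-\sigma,&j\in\{0,1,4,5\},\\ \ \ \sigma,&j\in\{2,3,6,7,8\}.\end{cases} \tag{7}$$
A counter profile is *legal* if $v^i=\sigma_i^{[j_i]}$ at every level, for indices satisfying
$$j_{i-1}=8\quad\text{unless}\quad j_i\in\{2,4,6\}\qquad(1\le i\le k). \tag{8}$$

Legal profiles correspond bijectively to sequences $(j_k,\dots,j_0)$ satisfying (8). Order them lexicographically. If $D_i+1$ counts the admissible sequences $(j_i,\dots,j_0)$, then $D_0=8$ and $D_i=3D_{i-1}+8$. Hence $D_i=12\cdot3^i-4$. The first legal profile is all off, and the last has every $j_i=8$.

**Lemma 6.2.** *Every field is nonzero at a legal profile. The last legal profile has no improving move. Every other legal profile has exactly one, and it leads to the next legal profile.*

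*Proof.* Fix a level $i$ and put $\omega=8^{i+1}$. We consider four types of players.

- The field at $v^i_1$ is $\omega(8\sigma_i+7v^i_2)$, which has sign $\sigma_i$.
- The field at $v^i_8$ is within $3$ of $\omega v^i_7$, so it has the sign of $v^i_7$.
- For $i\ge1$ and $q\in\{2,4,6\}$, the field is $\omega\big((\kappa^i_q+2)v^i_{q-1}+\kappa^i_qv^i_{q+1}\pm1\big)$. It has the sign of $v^i_{q-1}$. The same conclusion holds for $i=0$ and $2\le q\le7$, because $\kappa^0$ is strictly decreasing.
- For $i\ge1$ and $q\in\{3,5,7\}$, the field is $\omega\kappa^i_q(v^i_{q-1}+v^i_{q+1})+\epsilon_qv^{i-1}_8$, where $(\epsilon_3,\epsilon_5,\epsilon_7)=(1,-1,1)$.

A player $v^i_q$ of the first three types wants to switch exactly when $j_i=q-1$.

Consider the fourth type. If $j_i\notin\{q-1,q\}$, both path neighbors agree with the player, so it strictly prefers to stay. Otherwise the neighbors cancel, and (7) gives $\sigma_{i-1}=\epsilon_q\sigma_i$. The field is then $\sigma_i$ if $j_{i-1}=8$, and $-\sigma_i$ if not. By (8), the player wants to switch exactly when $j_i=q-1$ and $j_{i-1}=8$.

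If all $j_i=8$, no player wants to switch. Otherwise, let $h$ be the lowest level with $j_h<8$. By (8), every level $i>h$ has $j_i\in\{2,4,6\}$ and $j_{i-1}<8$. Thus only $v^h_{j_h+1}$ wants to switch. Its move raises $j_h$ by one. If $h\ge1$ and the new value is $2$, $4$ or $6$, the command $\sigma_{h-1}$ changes sign, so $j_{h-1}$ changes from $8$ to $0$. No other index changes. The result is the lexicographic successor. ∎

**Proposition 6.3.** *For all large $n$, there is an $n$-player game satisfying the hypotheses of Proposition 5.2 with $G=\Theta(n)$ and $D=2^{\Theta(n)}$. It is pairwise, with bounded degree and weight $2^{O(n)}$.*

*Proof.* Take $k$ large, and let the reading be the lexicographic rank, so that $D=D_k$. Let $d$ be the least integer with $3^d\ge C_1\ln D$. Put
$$\theta=D_{d-1}+2=4\cdot3^d-2,\qquad L=\lfloor2\theta/7\rfloor .$$
Then $1\le d<k$, condition (5) holds, and $C_1\ln D\le L=\Theta(k)$.

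*Starts.* The starts are the readings with $j_d=1$. Thus the restarts are exactly the switches of $v^d_1$, and the checkpoints are exactly the readings with $j_d=3$. Starts are at least $D_d=3\theta+2\ge5L$ apart.

To bound the gaps from above, note that $j_d$ reaches $8$ within $D_d$ ticks. Then follow the lowest level $h$ with $j_h<8$. If $j_h\ge6$, within two ticks either $h$ rises by one or the counter ends. If $j_h\le5$, within two ticks $h$ falls by one, to a level with index $0$, and it then continues to fall. So within $4k$ ticks either the counter ends or $j_d=0$. In the latter case the next tick is a restart. Hence (R2) holds with $G=D_d+4k+3=\Theta(k)$.

*Timer.* Add players $y_1,\dots,y_{2L}$ and write $y_0=v^d_1$. With $\lambda_q=L-\lfloor q/2\rfloor$, define
$$\psi=(L+1)\chi+\sum_{q=0}^{2L-1}\lambda_qy_qy_{q+1}. \tag{9}$$
A profile is legal if its counter part is legal. Its position is the largest $p$ with $y_0=\dots=y_p$. It is flagged if $y_{2L}=y_0$.

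The new terms change the field at $y_0$ by at most $L$, so they reverse no counter preference at a legal profile. Lemma 6.2 gives (R1), and the all-off profile gives (R4).

Between restarts $y_0$ is constant, and the new players evolve independently of the ticks. Measure their fields in the direction of $y_0$, noting that $\lambda_{2L}=0$.

- The players $y_1,\dots,y_{p-1}$ strictly prefer to stay.
- For $p\ge1$, the field at $y_p$ is $\lambda_{p-1}-\lambda_p$. This is $0$ for odd $p$ and $1$ for even $p$.
- For $p<2L$, the field at $y_{p+1}$ is at least $\lambda_p-\lambda_{p+1}$. This is $0$ for even $p$ and $1$ for odd $p$.

So $p$ steps down by one at exactly the timer's rate, and it jumps up at no less than the timer's rate. Couple these jumps when $p$ equals the timer, and run the two independently otherwise. Then $p$ stays at or above the timer.

If $p=2L$ just before a restart, then just after it $y_1=\dots=y_{2L}=-y_0$. Players that agree with all their path neighbors do not switch, so the path keeps at most one sign change until the next restart. The rates of $p$ are then exactly those of the timer, and $y_{2L}=y_0$ holds exactly when $p=2L$. This proves (R3).

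*Patterns.* Legality is the conjunction of a condition on $v^k$ and one condition on each pair $(v^i,v^{i-1})$. The latter requires that $v^i$ has the form $\sigma^{[j]}$ and $v^{i-1}=\sigma_{i-1}^{[j']}$, with $j'=8$ unless $j\in\{2,4,6\}$. We list all assignments that violate these conditions as patterns, each on at most $16$ players.

The reading $D$ is detected by $v^k=1^{[8]}$. The checkpoint alarm is detected by two patterns, one for each sign $\sigma$. They prescribe $v^d=\sigma^{[3]}$, together with $y_{2L}=\sigma$ if ${\rm F}={\rm ML}$ and $y_{2L}=-\sigma$ if ${\rm F}={\rm LLL}$.

There are $O(k)$ players and patterns, and each player occurs in boundedly many patterns. Take $k=\lfloor n/C\rfloor$ with $C$ large enough, and apply Lemma 5.3. ∎

### C. A Clock That Nearly Fills the Cube

We use the snake-in-the-box theorem [17]: there is $c>0$ such that, for every $d\ge2$, the $d$-dimensional cube contains an induced cycle of length at least $c2^d$. Deleting a vertex gives an induced path.

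**Proposition 6.4.** *For all large $n$, there is an $n$-player game satisfying the hypotheses of Proposition 5.2 with $G=\Theta(n)$ and $D=\Omega(2^n/n)$.*

*Proof.* Put $L=\lceil C_1n\rceil$, $G=5L+1$ and $\theta=\lfloor7L/2\rfloor$. Choose an induced path $y^0,\dots,y^{2L}$ in a cube of dimension $d$ with $2^d=O(n)$. Choose an induced path $u^0,\dots,u^D$ in the cube of dimension $n-d-2$, with $D=\Omega(2^n/n)$.

The legal profiles are the pairs $(u^r,y^j)$, with reading $r$. The starts are the positive multiples of $5L$ up to $D$. Set $p=j$ if $\lfloor r/(5L)\rfloor$ is even, and $p=2L-j$ otherwise. Flagged means $p=2L$. Define
$$\psi=(L+1)r+\lfloor p/2\rfloor$$
on legal profiles, and $\psi=-1$ elsewhere.

Since both paths are induced, a move between legal profiles changes exactly one of $r$ and $j$, by one. Raising $r$ gains at least $1$, and lowering it loses at least $1$. Between restarts, $p$ has the timer's rates. A restart replaces $p$ by $2L-p$. This gives (R1)–(R4).

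Two fuse players suffice. Let $g_1=1$ on $\mathcal B$ and $g_1=-1$ elsewhere. Let $g_2=-1-2K\sum_v(1-x_v)$, with the integer $K$ large enough for (F2). ∎

## VII. Comparative Analysis of ML and LLL

### A. Upper Bounds on the Gap

We first record the limits imposed by standard comparison arguments. Inequality (10) below follows from [6] and [7, Thm. 2], and we include a short proof.

**Theorem 7.1.** *In every potential game, for every $T>0$ and either ordering $(l,l')$ of the rules,*
$$t^l_{\rm hit}\le mN\,t^{l'}_{\rm hit},\qquad t^l_{\rm mix}\le Cm\min\{N,\ \ln N+\Delta/T\}\;t^{l'}_{\rm mix}.$$

*Proof.* Fix $i$ and $a_{-i}$, and let $\nu$ be the conditional law of $a_i$ under $\pi$. Up to a common factor, the corresponding contributions to $\mathcal E^{\rm LLL}$ and $\mathcal E^{\rm ML}$ are
$$\frac12\sum_{\alpha,\beta}\nu_\alpha\nu_\beta(f_\alpha-f_\beta)^2=\mathrm{Var}_\nu f\quad\text{and}\quad\frac1{2|A_i|}\sum_{\alpha,\beta}\min\{\nu_\alpha,\nu_\beta\}(f_\alpha-f_\beta)^2 .$$
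The first is at most $m$ times the second, term by term. For the converse, let $I_u=\{\alpha:\nu_\alpha>u\}$ and $\bar f=\mathbb E_\nu f$. Then
$$\frac12\sum_{\alpha,\beta\in I_u}(f_\alpha-f_\beta)^2\le|A_i|\sum_{\alpha\in I_u}(f_\alpha-\bar f)^2 .$$
Integrating over $u>0$ shows that the second is at most the first. Hence
$$\mathcal E^{\rm ML}\le\mathcal E^{\rm LLL}\le m\,\mathcal E^{\rm ML}. \tag{10}$$
The hitting time bound follows from (2), (3) and (10).

The matrix $P_T^{\rm LLL}$ is an average of orthogonal projections, so its eigenvalues are nonnegative. By (10), the same holds for $P_T^{\rm ML}$. Since $t_{\rm mix}\ge1$, (1) and (10) give $1/\gamma^l\le3m\,t^{l'}_{\rm mix}$. It remains to bound $\gamma\,t_{\rm mix}$ for rule $l$.

As $\pi(a)\ge e^{-\Delta/T}/N$, (1) gives $\gamma\,t_{\rm mix}=O(\ln N+\Delta/T)$.

For the other bound, let $a^*$ maximize $\pi$. If $f(y)=1$ and $f(a^*)=0$, then $\mathrm{Var}_\pi f\ge\pi(y)/2$. By (2) and (3), $\mathbb E_a\tau_{a^*}\le2N/\gamma$ for every $a$. So $a^*$ is hit within $16N/\gamma$ steps with probability at least $7/8$. From $a^*$, (1) bounds the distance to $\pi$ by $1/8$ at all times beyond $\gamma^{-1}\ln(4\sqrt N)$. Hence $\gamma\,t_{\rm mix}=O(N)$. ∎

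### B. Lower Bounds on the Gap

**Theorem 7.2.** *Let $({\rm F},{\rm S})$ be either ordering of LLL and ML. For every sufficiently large $n$ and each row below, there is an $n$-player two-action game with an integer potential and a unique equilibrium that has the stated properties. The bounds hold for both $t_{\rm hit}$ and $t_{\rm mix}$, at every $T>0$ in the stated range.*

| | Game | Noise | Time under F | Time under S |
|---|---|---|---|---|
| (a) | pairwise, degree $\le C$, weight $\le C$ | $T\le c/\ln n$ | $\le Cn\ln n$ | $\ge cn^2$ |
| (b) | pairwise, degree $\le C$, weight $\le2^{Cn}$ | $T\le c/n$ | $\le Cn^2$ | $\ge2^{cn}$ |
| (c) | general potential | $T\le c/n$ | $\le Cn^2$ | $\ge c2^n$ |

*Proof.* Apply Proposition 5.2 to the games of Propositions 6.1, 6.3 and 6.4, respectively. The quantity $\ln(nGD)$ is $O(\ln n)$ in the first case and $O(n)$ in the other two. ∎

Row (c) and Theorem 7.1 show that the worst-case ratio over two-action potential games lies between $c2^n/n^2$ and $C2^n$. This holds for both notions of convergence time and in both directions.

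In row (a) we have $\Delta=O(n)$. At $T=c/\ln n$, Theorem 7.1 bounds the ratio of mixing times by $O(n\ln n)$, and the example attains $\Omega(n/\ln n)$. Theorem 7.1 also shows that an exponential ratio of mixing times requires $\Delta/T$ to be exponentially large, as it is in row (b). The payoffs in that row still have only $O(n)$ bits. In rows (a) and (b), the slow initial condition is simply the all-off profile.

### C. Games Without Ties

The first order analysis of [1] assumes that no move is a tie. At any fixed $T>0$, a sufficiently small perturbation of the single-player terms removes the ties from our games and preserves the bounds, by continuity.

One may instead want a single game without ties that works as $T\to0$. Two actions cannot achieve this, because then $P_0^{\rm ML}=(I+P_0^{\rm LLL})/2$ and the ratio of hitting times tends to two. One dominated action for some of the players is enough.

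**Theorem 7.3.** *The conclusions of Theorem 7.2(b) also hold, for either ordering of the rules, in a game without ties in which every player has two or three actions. Each third action is strictly dominated.*

*Proof.* In (9), use a path $y_1,\dots,y_{3L}$ with $\lambda_q=3L-q$. The final position is now $3L$, and flagged means $y_{3L}=y_0$. Reverse the checkpoint alarm, so that it contains the flagged profiles if ${\rm F}={\rm LLL}$ and the unflagged ones if ${\rm F}={\rm ML}$. Let $\phi$ be the resulting potential (6).

Give each of $y_1,\dots,y_{3L}$ a third action, *idle*. Let $\bar a$ be the profile $a$ with idle replaced by off, and set
$$\phi'(a)=2\phi(\bar a)+|\{i:a_i\text{ is on}\}|-K'\,|\{i:a_i\text{ is idle}\}| .$$
Here $K'=2^{O(n)}$ is an integer larger than the range of the first two terms together. This game is pairwise with bounded degree, and idle is strictly dominated. A switch between off and on changes $\phi'$ by an odd number, so there are no ties. Every strict preference of $\phi$ is preserved, so the all-on profile remains the only equilibrium.

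In the noise-free process, all idle actions disappear permanently in expected time $O(\ln n)$. After that, two-action players make improving moves at rate one. A path player makes an improving move at rate $1$ under LLL and at rate $2/3$ under ML.

While $z=0$, each $y_q$ strictly prefers to agree with $y_{q-1}$. Thus (R1)–(R4) hold with the timer replaced by a walk of $3L$ forward steps at these rates. The Chernoff bound gives Lemma 4.1 with $\mu^{\rm LLL}=3$ and $\mu^{\rm ML}=9/2$. A typical race ends before tick $\theta$ under LLL, after tick $\theta+1$ under ML, and before tick $5L$ under both.

These are the only properties of the race used in Proposition 5.1, which therefore holds with the reversed alarm. In the proof of Proposition 5.2, the fuse players behave as before. In the last stage, the players of $V$ turn on at rate at least $2/3$, which changes only a constant. Finally, (4) covers three actions, so the passage to positive noise is unchanged. ∎

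### D. Consequences for First and Higher Order Analysis

In a two-action game, the cost that [1] assigns to a move is the same for both rules:
$$V^{\rm LLL}(a,a')=\max\{\phi(a),\phi(a')\}-\phi(a')=[\phi(a)-\phi(a')]^+=V^{\rm ML}(a,a').$$
The rules therefore have the same zero-cost paths, cycles, exit heights and mixing heights. When the game has a tie, their prefactor bounds $\Gamma_T$ in [1] also agree, and both equal $1/(2n)$.

Consequently, any estimate that applies one formula to these quantities returns the same value for LLL and ML. By Theorem 7.2(c), an upper bound of this kind must sometimes exceed the true time by a factor $\Omega(2^n/n^2)$. This does not contradict the height inequalities of [1]. Those describe exponents in $1/T$ for a fixed game, whereas our gap grows with $n$.

The first order bound of [1] equals $\eta\,\Gamma_T^{-\eta}$, where $\eta$ is the largest length of a shortest zero-cost path to $M$. In rows (b) and (c), $\eta=O(n)$. Indeed, from a legal profile with $z=0$, one can finish the timer, tick to a restart, set the flag as needed, and tick to the checkpoint, stopping earlier if $r=D$. From any alarm profile, or any profile with $z\ne0$, at most $n$ further moves reach $a^*$. The same argument applies in Theorem 7.3. The slow rule needs $2^{\Omega(n)}$ steps in these games, so the exponential dependence on $\eta$ cannot be removed for either rule.

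## VIII. Conclusions

Fast convergence of LLL from every initial condition gives almost no guarantee for ML, and the same is true in reverse. The ratio of their convergence times can come within a factor $O(n^2)$ of the number of action profiles, even when their transition costs and cycle decompositions are identical. An exponential gap already occurs with two actions and pairwise interactions of bounded degree.

We did not optimize the constants, and the degree bound in Theorem 7.2(b) is large. We have not closed the factor $n^2$ between the general bounds. Our bounded-payoff example also requires noise that decreases with $n$.
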